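# How Exact Is the Break-Even Budget? Sharp Limits for Robust Truck-Capacity Planning with Whole Trips

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karbassi Yazdi, Durán and Derpich showed that the continuous relaxation of a budgeted robust truck-capacity model jumps from low to high protection at a single budget $\Gamma^*$. This study determines how far that result extends to whole trips. First, under a slightly strengthened form of their plateau condition, the two regimes persist up to an explicit error. For nearly identical months, its leading term is $\sigma^2/(2|\Gamma-\Gamma^*|)$ trips per month, where $\sigma^2=\sum_t p_t(1-p_t)$ and the $p_t$ are the newsvendor critical ratios. The constant $1/2$ is best possible: for every horizon $T$ and integer budget $0<\Gamma<T$, a family of instances attains the bound up to a bounded number of trips. In these instances, the relaxation buys almost the whole protection layer and the integer optimum buys almost none of it. Second, with a protection layer of about $N$ trips per month, the integer model has $O(TN)$ break-even budgets. This order is attained arbitrarily close to identical months with a rational critical ratio $p$, provided that $N$ is large, $pT$ is an integer and $T$ is at least a constant multiple of $\log N$. The single threshold can therefore split into $2^{\Omega(T)}$ closely spaced thresholds. The same count holds for break-even trip costs at an integer budget, and for the linear Bertsimas–Sim model over an integer box.

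**Keywords:** robust optimisation; budgeted uncertainty; freight capacity planning; integer programming; proximity; parametric complexity

**MSC:** 90C17; 90C11; 90C31

## 1. Introduction

A carrier that contracts trucks in advance must decide whether to pay for capacity that is needed only in adverse months. Karbassi Yazdi, Durán and Derpich [1] model this decision with the budgeted uncertainty set of Bertsimas and Sim [2]. For the continuous relaxation, they prove that protection becomes optimal when the budget $\Gamma$ passes $\Gamma^*$, the sum of the monthly critical ratios.

The model itself requires whole trips. In [1], integrality is regarded as a change of less than one trip per month that slightly smooths the transition. This is plausible when thousands of trips are contracted. Near $\Gamma^*$, however, the relaxed objective is almost flat across the whole protection layer, so small rounding losses can decide the plan. Two research questions arise.

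**RQ1:** How far can an optimal integer plan depart from the regime predicted by $\Gamma^*$?

**RQ2:** How many break-even points can the integer model have?

The study makes two contributions.

First, the break-even rule is extended to whole trips with a sharp error term (RQ1). The extension requires the plateau of [1] to be wider than an explicit quantity. A matching construction shows that the error is attained for every horizon $T$ and every integer budget $0<\Gamma<T$ (Theorem 1).

Second, the largest number of break-even points is determined up to a constant factor when the horizon is at least logarithmic in the size $N$ of the protection layer (RQ2). It is $\Theta(TN)$, even for almost identical months with a common rational critical ratio (Theorem 2). This number can be exponential in $T$.

Section 2 discusses related work, Section 3 defines the model, and Section 4 states the results. Sections 5 and 6 give implications and limitations. All proofs are in Appendices A–C.

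## 2. Literature Review

### 2.1. Budgeted Uncertainty with Integer Decisions

For binary problems with $T$ uncertain cost coefficients, Bertsimas and Sim [3] show that only $T+1$ values of the dual price of the budget need to be examined. The optimal value therefore has at most $T$ kinks as a function of $\Gamma$, whatever the feasible set. Goetzmann, Stiller and Telha [4] extend the enumeration of dual prices to bounded integer variables. The upper bound on budget thresholds in Theorem 2(a) is this argument, and no novelty is claimed for it. The complexity of robust integer problems is surveyed and classified in [5,6]. The question here is how many of the enumerated prices can actually be optimal.

### 2.2. Proximity and Mixing Sets

General proximity theorems bound the distance between integer and continuous optima through subdeterminants [7], and do not involve the distance to a break-even point. After dualisation, the present model is a variant of the continuous mixing set [8] with unequal capacities. Eisenbrand and Rothvoß [9] linked mixing sets with unequal capacities to simultaneous Diophantine approximation and proved NP-hardness. The treatment of rounding losses as periodic functions of one price follows that viewpoint.

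The closest antecedent of Theorem 1(a) is Lemma 15 of Deppert and Jansen [10]. It bounds the shared variable of a mixing set by the worst-case rounding loss divided by the slack in utilisation. Theorem 1 replaces the worst-case loss by the mean loss, which is half as large, and proves that the resulting constant is optimal.

### 2.3. Parametric Lower Bounds

Exponentially many breakpoints are known for parametric linear programmes [11] and for parametric integer and network problems [12]. Those constructions use specially designed constraints. In the present model, each variable has only a lower bound, and the months interact only through the uncertainty budget. The construction below assembles a parabola from periodic functions at geometrically spaced scales. That device is classical and appears, for example, in Yarotsky [13]. The additional step here is to obtain these functions from nearly identical months, by making their rounding losses cancel.

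### 2.4. Comparison of Related Studies

**Table 1.** Closest results for a single uncertainty budget.

| Ref. | Decisions | Location of the transition | Number of thresholds |
|---|---|---|---|
| [1] | Continuous trips | Exactly $\Gamma^*$ | One across the plateau |
| [3] | Binary | – | At most $T$ |
| [4] | Bounded integer | – | Pseudo-polynomial bound, by enumeration |
| This study | Whole trips | Sharp error around $\Gamma^*$ | $\Theta(TN)$ in the worst case, for $T\ge C\log N$ |

## 3. Methodology

### 3.1. The Γ-Robust Capacity Model

In month $t=1,\dots,T$, the carrier contracts $x_t\in\mathbb Z$ trips. Each trip has capacity $\pi_t>0$ and fixed cost $c>0$. Nominal demand is $\bar d_t>0$, and its maximum deviation is $\hat d_t$. A plan is feasible if $\pi_tx_t\ge(1+r)\bar d_t$ for all $t$, where $r\ge0$ is the reserve. With demand $d$ and capacity $Q$, the monthly recourse cost is

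$$f_t(d,Q)=a_t\min(d,Q)+b(d-Q)^++h(Q-d)^+ .$$

For $y\in\mathbb R^T$ and $0\le\Gamma\le T$, linear-programming duality gives

$$\operatorname{top}_\Gamma(y):=\max\Big\{\sum_t z_ty_t: z\in[0,1]^T,\ \sum_t z_t\le\Gamma\Big\}=\min_{\lambda\ge0}\Big\{\Gamma\lambda+\sum_t(y_t-\lambda)^+\Big\}.\tag{1}$$

Let $\Delta_t=f_t(\bar d_t+\hat d_t,\pi_tx_t)-f_t(\bar d_t,\pi_tx_t)$. Model M1, which is formulation (20) of [1], minimises

$$Z(x)=\sum_t\big[cx_t+f_t(\bar d_t,\pi_tx_t)\big]+\operatorname{top}_\Gamma(\Delta)$$

over feasible plans. For integer $\Gamma$, $Z(x)$ is the exact worst-case cost over the budgeted demand set. For fractional $\Gamma$, it is the linear interpolation of these costs.

### 3.2. Notation and Assumptions

Define

$$\kappa_t=b+h-a_t,\qquad m_t=\kappa_t\pi_t,\qquad p_t=\frac{c+h\pi_t}{m_t},\qquad \Gamma^*=\sum_tp_t,$$

$$A_t=\kappa_t\bar d_t+b\hat d_t,\qquad \alpha_t=(a_t-h)\hat d_t,\qquad \beta_t=b\hat d_t-\kappa_tr\bar d_t .$$

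The critical ratio $p_t$ is written $k_t/\kappa_t$ in [1]. It is assumed throughout that $0<p_t<1$, $r\bar d_t<\hat d_t$ and $a_t\ge h\ge0$. The *protection layer* of month $t$ is

$$N_t=(\hat d_t-r\bar d_t)/\pi_t=(\beta_t-\alpha_t)/m_t .$$

It is the number of trips between the reserve level and full protection.

Put $y_t=A_t-m_tx_t$. Since $f_t(d,Q)=(a_t-h)d+hQ+\kappa_t(d-Q)^+$, feasible plans satisfy

$$Z(x)=\text{const}+\sum_tp_tm_tx_t+\operatorname{top}_\Gamma(\Delta),\qquad \Delta_t=\max\{\alpha_t,y_t\},\tag{2}$$

and feasibility is equivalent to $y_t\le\beta_t$ for all $t$.

### 3.3. The Continuous Break-Even Rule

Let $\lambda_{lo}=\max_t\alpha_t$, $\lambda_{hi}=\min_t\beta_t$ and $u_t(\lambda)=(A_t-\lambda)/m_t$. Proposition 1 of [1] assumes the *plateau condition* $\lambda_{lo}<\lambda_{hi}$. It states that every optimal plan of the continuous relaxation satisfies, for all $t$,

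$$x_t\le u_t(\lambda_{hi})\ \text{ if }\Gamma<\Gamma^*,\qquad x_t\ge u_t(\lambda_{lo})\ \text{ if }\Gamma>\Gamma^*.\tag{3}$$

### 3.4. Nearly Identical Months and Thresholds

A *base month* is a set of values $(c,h,b,r,\pi,a,\rho)$ with $a>h>0$, $\rho>r$ and critical ratio $p\in(0,1)$. At *size* $N$, its nominal demand is $\bar d=N\pi/(\rho-r)$ and its deviation is $\rho\bar d$, so its protection layer is $N$ trips.

An instance is *$\eta$-close* to this month if it has the same $c,h,b,r$, if $\hat d_t=\rho\bar d_t$, and if every $\pi_t$, $a_t$ and $\bar d_t$ is within a factor $1\pm\eta$ of its base value. Only quantities that vary by month in [1] are thus allowed to vary.

A *budget threshold* is a kink of $\min Z$ as a function of $\Gamma$. A *trip-cost threshold* is a kink of $\min Z$ as a function of $c$, with $\Gamma$ fixed. The cost of each plan is affine in $c$, and is affine in $\Gamma$ between consecutive integers. A trip-cost threshold or a non-integer budget threshold therefore forces a change of optimal plan.

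## 4. Results

### 4.1. A Two-Month Example

Take $T=2$, $\Gamma=1$, $c=101$, $b=10$, $a_t=h=r=0$, $(\pi_1,\pi_2)=(20,21)$, $\bar d_t=168{,}000$ and $\hat d_t=210$. The nominal plan has 8400 and 8000 trips. Here $\Gamma^*=4141/4200<\Gamma$, so the relaxation protects fully and adds 10.5 and 10 trips.

Adding whole trips $s_1,s_2\ge0$ changes the cost by

$$101(s_1+s_2)-10\min\{20s_1,\,21s_2,\,210\}.$$

The minimum is at most $10(s_1+s_2)$. To see this, use its first term if $s_1\le s_2$, its second if $s_1>s_2$ and $s_2\le10$, and its third otherwise. Every addition therefore raises the cost, and the unique integer optimum buys no protection.

### 4.2. The Break-Even Rule with Whole Trips

Let $V=\sum_tp_t(1-p_t)m_t$, $S=\sum_tm_t$ and $m_{\max}=\max_tm_t$. For $\Gamma\ne\Gamma^*$, define

$$W=\frac{V}{2|\Gamma-\Gamma^*|}+\frac S2+2m_{\max}.$$

**Theorem 1 (Sharp integer break-even rule).**

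*(a) Suppose that $\lambda_{hi}-\lambda_{lo}\ge S+m_{\max}$. Every optimal plan of M1 satisfies, for all $t$,*

$$x_t\le u_t(\lambda_{hi})+\frac W{m_t}\ \text{ if }\Gamma<\Gamma^*,\qquad x_t\ge u_t(\lambda_{lo})-\frac W{m_t}\ \text{ if }\Gamma>\Gamma^*.$$

*(b) Fix integers $0<\Gamma<T$ and a base month with $p=\Gamma/T$, and put $\sigma^2=Tp(1-p)$. For every sufficiently large $N$, there is an instance that is $O(1/N)$-close to the base month at size $N$, satisfies the hypothesis of (a), and has*

$$\Gamma-\Gamma^*=\frac{\sigma^2}{2N}.$$

*In every month, each optimal plan of the relaxation is within $O(1)$ trips of full protection, whereas the unique integer optimum is within $O(1)$ trips of the reserve level. The integer optimum satisfies $x_t=u_t(\lambda_{lo})-W/m_t+O(1)$. The implied constants depend only on $T$ and the base month.*

The proof is given in Appendix B. Part (a) averages the rounding loss over a random dual price. Part (b) uses trip capacities whose rounding phases coincide at one end of the protection layer and drift apart until they are evenly spread at the other.

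Since $W/m_t=N+O(1)$ in part (b), the factor $1/2$ in the leading term of $W$ cannot be reduced.

### 4.3. The Number of Break-Even Points

**Theorem 2 (Number of thresholds).**

*(a) Every instance of M1 has at most $\sum_t(N_t+2)$ budget thresholds. At any fixed budget, it has at most that many trip-cost thresholds.*

*(b) Fix $\eta\in(0,1)$ and a base month with rational critical ratio $p$. There is a constant $C$ such that the following holds whenever $N\ge C$, $T\ge C\log N$ and $pT$ is an integer. There are two $T$-month instances that are $\eta$-close to the base month at size $N$, satisfy the plateau condition and have $p_t=p$ for all $t$, such that*

- *the first has at least $TN/C$ budget thresholds in $(\Gamma^*,\Gamma^*+\eta)$;*
- *the second has at least $TN/C$ trip-cost thresholds in $(c,c+\eta)$ at the integer budget $\Gamma=pT$.*

*In particular, taking $T=\Theta(\log N)$ gives $2^{\Omega(T)}$ thresholds of either kind.*

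The instances constructed in (b) have $N_t=O(N)$, so the two parts match up to a constant factor. The second instance uses an integer budget, at which M1 is exact. The effect is therefore not caused by interpolation between budgets.

The proof in Appendix C first arranges an exact tie among $\Omega(TN)$ plans indexed by two integers. It then shows that small changes in the monthly data can add any quadratic polynomial in these indices to the cost. A suitable square makes each of these plans uniquely optimal in turn.

The construction also applies to the linear model of [3], in which fractional budgets are exact.

**Corollary 1 (Linear costs over a box).** *There is an absolute constant $C$ such that, for every $N\ge C$ and every even $T\ge C\log N$, some problem*

$$\min_{x\in X}\ \sum_t\bar c_tx_t+\operatorname{top}_\Gamma(\hat c_1x_1,\dots,\hat c_Tx_T)$$

*has at least $TN/C$ budget thresholds. Here $\bar c_t<0<\hat c_t$, and $X$ is a product of $T$ sets, each consisting of at most $CN$ consecutive non-negative integers.*

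## 5. Discussion and Managerial Implications

### 5.1. Theoretical Implications

In [1], $\Gamma^*$ is interpreted as the mean number of shortage months accepted by a risk-neutral newsvendor. With independent months, $\sigma^2=\sum_tp_t(1-p_t)$ is the variance of the same number. For nearly identical months, $V/m_t\approx\sigma^2$. The mean thus locates the transition, and the variance determines how far integrality can displace it. For fixed $T$ and large $N$, a complete reversal of the decision can occur up to a distance of about $\sigma^2/(2N)$ from $\Gamma^*$, and no further.

Theorem 2 shows that the enumeration of dual prices is essentially tight as a description of the optimal value. A constant fraction of all candidate prices can be needed, even when the relaxation crosses the whole plateau in one jump.

### 5.2. Managerial Insights

Theorem 1(a) supplies a margin for using $\Gamma^*$ as a screening rule. The average coefficients reported in [1] give $p\approx0.16$, $\Gamma^*\approx1.92$, $\sigma^2\approx1.61$ and $N\approx625$. If the $m_t$ are treated as equal, the margin at $\Gamma=2$ is about 18 trips per month, and $\sigma^2/(2N)\approx0.0013$. These approximate figures support the transition reported for that calibration. When the margin is comparable to the protection layer, the integer model should be solved directly.

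## 6. Conclusions, Limitations, and Future Research

### 6.1. Conclusions

On a sufficiently wide plateau, the break-even rule extends to whole trips with an error inversely proportional to $|\Gamma-\Gamma^*|$, and the leading constant is optimal. The existence of a single threshold does not extend. Over long horizons, nearly identical months can produce $\Theta(TN)$ thresholds.

### 6.2. Limitations

The lower bounds are worst-case constructions and say nothing about how often such data occur. They concern the identity of the optimal plan rather than large differences in worst-case cost. In particular, the thresholds in Theorem 2 are extremely close together. That theorem needs a horizon that grows with $\log N$, so it gives no large count for $T=12$.

### 6.3. Future Research

Open questions include the largest number of thresholds for a fixed horizon, their expected number under randomly perturbed data, and a sharp integer rule for the joint demand–capacity model of [1].

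## Appendix A. Two Lemmas

Write $\{u\}$ for the fractional part of $u$, and define

$$\ell_p(s)=\max\{(1-p)s,\,-ps\},\qquad \tau_p(u)=\min\{(1-p)\{u\},\ p(1-\{u\})\}.$$

The function $\tau_p$ is continuous, has period one, and has mean $p(1-p)/2$. For $\lambda\ge0$ and feasible $x$, put

$$e_t=(\Delta_t-\lambda)^+-p_t(y_t-\lambda),\qquad H(\lambda,x)=(\Gamma-\Gamma^*)\lambda+\sum_te_t .$$

**Lemma A1 (Rounding loss).**

*(a) $Z(x)=\mathrm{const}+\min_{\lambda\ge0}H(\lambda,x)$.*

*(b) $e_t\ge\ell_{p_t}(y_t-\lambda)\ge0$, and the first inequality is an equality if $\lambda\ge\alpha_t$. Also, $e_t\ge(1-p_t)(\alpha_t-\lambda)$.*

*(c) Let $u=u_t(\lambda)$. The minimum of $\ell_{p_t}(y_t-\lambda)$ over $x_t\in\mathbb Z$ is $m_t\tau_{p_t}(u)$. The minimiser is $\lfloor u\rfloor$ if $\{u\}<p_t$ and $\lfloor u\rfloor+1$ if $\{u\}>p_t$. Both are minimisers if $\{u\}=p_t$. The minimisers are feasible if $\lambda\le\beta_t-m_t$.*

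*(d) If $(\lambda,x)$ minimises $H$, then $\min\{\lambda,\beta_t\}-m_t<y_t<\max\{\lambda,\alpha_t\}+m_t$. Every optimal plan has $y_t>\alpha_t-m_t$.*

**Proof.** For (a), substitute (1) and $m_tx_t=A_t-y_t$ into (2). Part (b) follows from $\Delta_t=\max\{\alpha_t,y_t\}$ and $e_t\ge(1-p_t)(\Delta_t-\lambda)$. For (c), the function $\ell_{p_t}(y_t-\lambda)=m_t\ell_{p_t}(u-x_t)$ is convex in $x_t$, so it suffices to compare the two neighbouring integers. Both have $y_t\le\lambda+m_t$.

For (d), if $y_t\ge\max\{\lambda,\alpha_t\}+m_t$, adding a trip lowers $H$ by $(1-p_t)m_t$. If $y_t+m_t\le\min\{\lambda,\beta_t\}$ or $y_t+m_t\le\alpha_t$, removing a trip is feasible and lowers $H$ by $p_tm_t$. □

In both constructions, the unit of money is chosen so that the base month has $m=1$. Its values $A,\alpha,\beta$ at size $N$ are then fixed positive multiples of $N$, with $\beta-\alpha=N$.

**Lemma A2 (Realisation).** *There are $\mu_0,C_0>0$, depending only on the base month, with the following property. Let $1/N\le\mu\le\mu_0$, and let numbers $p_t,m_t,A_t$ satisfy*

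$$|p_t-p|\le\mu,\qquad |m_t-1|\le\mu,\qquad |A_t-A|\le2 .$$

*Then some $C_0\mu$-close instance has these values and satisfies the assumptions of Section 3.2. Moreover, $|\alpha_t-\alpha|\le C_0\mu N$ and $|\beta_t-\beta|\le C_0\mu N$.*

**Proof.** Set

$$\pi_t=\frac{p_tm_t-c}{h},\qquad \kappa_t=\frac{m_t}{\pi_t},\qquad a_t=b+h-\kappa_t,\qquad \bar d_t=\frac{A_t}{\kappa_t+b\rho},\qquad \hat d_t=\rho\bar d_t .$$

These data produce the required $p_t,m_t,A_t$. The quantities $\pi_t$, $a_t$, $\bar d_t/N$, $\alpha_t/N$ and $\beta_t/N$ are smooth functions of $(p_t,m_t,A_t/N)$ near the base point, and take the base values there. Neither the functions nor the base point depend on $N$. The claims follow from local Lipschitz continuity and the strict inequalities satisfied by the base month. □

## Appendix B. Proof of Theorem 1

**Proof of (a).** Let $x$ be optimal, choose $\lambda^*$ so that $(\lambda^*,x)$ minimises $H$, and put $\varepsilon=|\Gamma-\Gamma^*|$.

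*Step 1 (a random price).* Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[0,1]$. Define

$$\lambda'=\lambda_{lo}+\sum_tm_t\xi_t\ \text{ if }\Gamma>\Gamma^*,\qquad \lambda'=\lambda_{hi}-m_{\max}-\sum_tm_t\xi_t\ \text{ if }\Gamma<\Gamma^*.$$

By hypothesis, $\lambda'\in[\lambda_{lo},\lambda_{hi}-m_{\max}]$. Conditional on all the variables except $\xi_t$, the number $u_t(\lambda')$ is uniform modulo one. Lemma A1(b,c) therefore gives

$$(\Gamma-\Gamma^*)\lambda^*\le H(\lambda^*,x)\le \mathbb E\min_{x'}H(\lambda',x')=(\Gamma-\Gamma^*)\,\mathbb E\lambda'+\frac V2 .$$

*Step 2 (from prices to plans).* If $\Gamma>\Gamma^*$, then $\lambda^*\le\lambda_{lo}+S/2+V/(2\varepsilon)$. Lemma A1(d) gives $y_t\le\lambda_{lo}+W$.

If $\Gamma<\Gamma^*$, then $\lambda^*\ge\lambda_{hi}-m_{\max}-S/2-V/(2\varepsilon)$. Lemma A1(d) gives $y_t\ge\lambda_{hi}-W$.

Since $x_t=(A_t-y_t)/m_t$, these are the stated bounds. □

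**Proof of (b).** *Step 1 (the instance).* Put

$$\varepsilon=\frac{\sigma^2}{2N},\qquad D=N-2,\qquad \lambda_1=\beta-2C_0-\Gamma-2,$$

$$p_t=p'=\frac{\Gamma-\varepsilon}{T},\qquad \frac1{m_t}=1+\frac{t}{TD}.$$

Choose $A_t\in\lambda_1+m_t\mathbb Z$ with $|A_t-A|\le2$. For large $N$, Lemma A2 applies with $\mu=2/N$. It gives an instance with $\Gamma-\Gamma^*=\varepsilon\le1$, $|\alpha_t-\alpha|\le2C_0$ and $|\beta_t-\beta|\le2C_0$. For large $N$, the hypothesis of (a) holds, and

$$\lambda_{lo}\le\lambda_1\le\lambda_{hi},\qquad \lambda_1-D\le\alpha_t-\Gamma\quad\text{for all }t.\tag{B1}$$

The plan $x_t^\circ=u_t(\lambda_1)$ is integral and feasible, and $H(\lambda_1,x^\circ)=\varepsilon\lambda_1$. We show that every other pair $(\lambda,x)$ has a larger value. For $\lambda\ge\lambda_1$, this follows directly from Lemma A1(b). For $\lambda=\lambda_1-w$ with $w>0$, it suffices to prove $\sum_te_t>\varepsilon w$.

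*Step 2 (the case $0<w\le D$).* Let $s_t=(y_t-\lambda)/m_t$ and $g=w/(TD)\le1/T$. Then $s_t\equiv w+tg\pmod 1$. For $t\ne t'$, we have $|t-t'|g\in[g,1-g]$, and hence $|s_t-s_{t'}|\ge g$.

Let $P$ index the $\Gamma$ largest of the $s_t$. The mean difference in rank between an element of $P$ and an element outside $P$ is $T/2$. Using $p=\Gamma/T$,

$$\sum_t\ell_p(s_t)\ge(1-p)\sum_{t\in P}s_t-p\sum_{t\notin P}s_t=\frac1T\sum_{t\in P,\ t'\notin P}(s_t-s_{t'})\ge\frac{\Gamma(T-\Gamma)g}{2}=\frac{\sigma^2w}{2D}.$$

Now $m_t\ge D/(D+1)$ and $\ell_{p'}\ge(p'/p)\ell_p$. Since $\sigma^2<\Gamma$, we also have $p'/p=1-\varepsilon/\Gamma>1-1/N$. Therefore

$$\sum_te_t\ge\sum_tm_t\ell_{p'}(s_t)>\Big(1-\frac1N\Big)\frac{\sigma^2w}{2(N-1)}=\varepsilon w .$$

*Step 3 (the case $w>D$).* By (B1), $\alpha_t-\lambda\ge\Gamma+w-D$. Since $T(1-p')\ge1$, Lemma A1(b) gives $\sum_te_t\ge\Gamma+w-D$. This exceeds $\varepsilon w$, because $\varepsilon D<\Gamma$ and $\varepsilon\le1$.

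*Step 4 (comparison of the plans).* The unique integer optimum is thus $x^\circ$. It exceeds the reserve level by $(\beta_t-\lambda_1)/m_t=O(1)$ trips.

By (3), each optimum of the relaxation is at most $(\lambda_{lo}-\alpha_t)/m_t=O(1)$ trips below full protection. By (2), it does not exceed full protection.

Finally, $u_t(\lambda_{lo})-x_t^\circ=(\lambda_1-\lambda_{lo})/m_t=N+O(1)$. Since $V/m_t=\sigma^2+O(1/N)$, we also have $W/m_t=N+O(1)$. □

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2(a).** Over feasible plans, $\Delta_t$ takes at most $N_t+2$ values. The minimum in (1), applied to $\Delta$, is attained at zero or at one of these values. Hence $\min Z$ is the minimum of at most $1+\sum_t(N_t+2)$ affine functions of $\Gamma$.

For every $c>0$, an optimal plan has $\alpha_t-m_t<y_t\le\beta_t$, by the argument of Lemma A1(d). The slope $\sum_tx_t$ with respect to $c$ is therefore an integer in a fixed interval of length $\sum_t(N_t+1)$. Concavity in $c$ gives the bound. □

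**Proof of Theorem 2(b).** Write $p=\nu/q$ in lowest terms, so that $q$ divides $T$. Abbreviate $\ell=\ell_p$ and $\tau=\tau_p$.

*Step 1 (parameters).* Fix an integer $R\ge4$ such that $\mu=2/R$ satisfies

$$\mu\le\mu_0,\qquad C_0\mu\le\min\{\eta,\ 1/8,\ \alpha/(2N)\}.$$

The ratio $\alpha/N$ is constant, so $R$ depends only on $\eta$ and the base month. Let $M=\lceil2\beta/R\rceil$, and let $J=O(\log N)$ be the least integer with $q^J>M$. Put

$$K=\frac Tq-2-2qJ,\qquad w=\min\Big\{\frac1{4q^2},\ \frac1{16q^J},\ \frac1{2R+2}\Big\},\qquad \theta=\frac w{K+1}.$$

If $C$ is large enough, then $K\ge T/(2q)$.

Until Step 7, a month is a pair $(m,\varphi)$ with decision $x\in\mathbb Z$ and value $y=\varphi-mx$. At price $\lambda$, its *phase* is $u=(\varphi-\lambda)/m$ and its *loss* is $\min_x\ell(y-\lambda)=m\tau(u)$. A decision attaining this minimum is called *best*.

*Step 2 (rings and clocks).* The *ring* $(m,\varphi)$ consists of the $q$ months $(m,\varphi+mi/q)$ for $0\le i<q$. Its *leader* is the month $i=0$. Suppose that the leader's phase satisfies $qu\notin\mathbb Z$. By Lemma A1(c), the best decisions are uniquely $\lfloor u+i/q+1-p\rfloor$. Exactly $\nu$ of the phases have fractional part below $p$, and these are the months with $y>\lambda$.

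The derivative of the total loss with respect to $u$ is thus $m[\nu(1-p)-(q-\nu)p]=0$. By continuity, **the total loss of a ring does not depend on $\lambda$**. Hermite's identity shows that its best decisions sum to

$$\lfloor qu\rfloor+q-\nu .\tag{C1}$$

For $m\in[1/2,1]$, the *clock* of period $m$ consists of $\nu$ months $(m,w)$ and $q-\nu$ months $(m,0)$. Its loss is the least value of $\nu\ell(s)+(q-\nu)\ell(s')$ over $s\equiv w-\lambda$ and $s'\equiv-\lambda\pmod m$.

- If $s-s'=w$, this expression is at least $\nu(1-p)s-(q-\nu)ps'=\nu(1-p)w$. Equality holds exactly when $s\ge0\ge s'$.
- Otherwise $|s|+|s'|\ge m-w\ge1/4$. Since $\ell(s)\ge|s|/q$, the expression is at least $1/(4q)>\nu(1-p)w$.

The loss of a clock is therefore minimal exactly on $[0,w]+m\mathbb Z$. On each of these intervals, the best decisions are unique. They give $\nu$ values $y$ at the right endpoint and $q-\nu$ at the left endpoint.

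*Step 3 (the months).* Take the following $q(2+K+2qJ)=T$ months.

1. Two clocks, of periods $1$ and $R/(R+1)$.
2. The *step rings* $(1,l\theta)$ for $l=1,\dots,K$.
3. A pair of *digit rings* for each $0\le e<J$ and $0\le i<q$, defined as follows.

Write

$$g(j)=\frac{j+1/2}{q^{e+1}}-\frac iq=\omega j+\psi .$$

The first ring of the pair has $1/m=1-\omega/R$ and $\varphi=m\psi$. The second has $1/m=1+\omega/R$ and $\varphi=m(p-\psi)$. All $T$ months satisfy $|m-1|\le1/R$.

The rings have constant loss. Left endpoints of the intervals of the two clocks differ by multiples of $1/(R+1)>w$, so two such intervals meet only if they coincide. The total loss is consequently minimal exactly on the *windows* $[Rj,Rj+w]$, $j\in\mathbb Z$.

*Step 4 (the tied plans).* Let $\lambda=Rj+s$ with $0\le s\le w$.

The months of the first clock have best decision $-Rj$, and those of the second have $-(R+1)j$.

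The leader of step ring $l$ has phase $l\theta-s-Rj$, best decision $-Rj$ and value $y=Rj+l\theta$. The other months of this ring have $|y-\lambda|\ge1/q-w>w$. Its best decisions change only at $s=l\theta$, where exactly one month has two best decisions. For $s\ne l\theta$, (C1) shows that they sum to $q-\nu-qRj-\mathbf 1[s>l\theta]$.

The leaders of a pair of digit rings have phases $g(j)-Rj$ and $p-g(j)-Rj$ at $s=0$. These phases are at distance at least $1/(2q^J)\ge8w$ from $q^{-1}\mathbb Z$, and they move by at most $2w$ across the window. The best decisions of both rings are therefore constant on the window, and all their months have $|y-\lambda|>w$. By (C1), the decisions of the pair sum to a constant minus $2qRj$.

Let $I(j)=\mathbf 1[\{g(j)\}<p]$. Both leaders have $y>\lambda$ exactly when $I(j)=1$. Their decisions are $\lfloor g(j)\rfloor+1-I(j)-Rj$ and $-\lfloor g(j)\rfloor-Rj$, with sum

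$$1-I(j)-2Rj .\tag{C2}$$

For $0\le k\le K$, let $x(j,k)$ be the best plan for $k\theta<s<(k+1)\theta$. By the above, these are all the best plans at prices in the windows, including the points $s=k\theta$ and $s=w$. Let $I_t(j,k)$ indicate that $y_t>\lambda$ in this plan, for $s$ in the same open interval. Each clock and each ring has exactly $\nu$ such months. Two facts follow.

**(F1)** Exactly $pT$ months have $I_t=1$. Their values $y_t$ strictly exceed those of the other months, the largest of which is $\lambda_{jk}=Rj+k\theta$.

**(F2)** $\sum_tx_t(j,k)=\text{const}-n_{jk}$, where $n_{jk}=(TR+q)j+k$.

Each of the numbers $\lambda_{jk}$ and $n_{jk}$ determines $(j,k)$.

Define the finite box $B=\{x\in\mathbb Z^T:1\le y_t\le RM\text{ for all }t\}$ and the function

$$Y(x)=\sum_tpm_tx_t+\operatorname{top}_\Gamma(y).$$

At $\Gamma=pT$, (1) gives $Y(x)=\sum_tp\varphi_t+\min_{\lambda\ge0}\sum_t\ell(y_t-\lambda)$. The minimisers of $Y$ over $B$ are therefore exactly the plans $x(j,k)$ that lie in $B$. Such plans exist for large $N$, because all values $y_t$ of $x(j,k)$ are within 3 of $Rj$. They have $1\le j\le M$, because a clock month has $y_t=Rj$.

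*Step 5 (every quadratic can be added).* Keep $B$ fixed. For small $\delta>0$, replace $(m_t,\varphi_t)$ by $(m_t-\delta v_t,\ \varphi_t+\delta\gamma_t)$, where $v_t$ and $\gamma_t$ are real coefficients. By (F1), the months with the $pT$ largest values are unchanged. At $\Gamma=pT$, the cost $Y$ of $x(j,k)\in B$ thus changes by $\delta G(j,k)$, where

$$G=\sum_t\big[\gamma_tI_t+v_t(I_t-p)x_t\big].$$

Let $\mathcal G$ be the linear space of all such functions on $\{1,\dots,M\}\times\{0,\dots,K\}$.

- A clock month $(1,w)$ has $I_t=1$ and $x_t=-Rj$. Hence $1,j\in\mathcal G$.
- The leader of step ring $l$ has $I_t=\mathbf 1[k<l]$ and $x_t=-Rj$. Hence $\mathbf 1[k<l]$ and $j\,\mathbf 1[k<l]$ lie in $\mathcal G$. Taking linear combinations gives $k,k^2,jk\in\mathcal G$.
- By (C2), the leaders of a pair of digit rings give $I$ and $(I-p)(1-I-2Rj)=-p(1-I)+2Rpj-2RjI$. Hence $jI(j)\in\mathcal G$.

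Let $d_e$ be the digit of $j$ in position $e$, in base $q$. For the pair $(e,i)$, we have $\lfloor qg(j)\rfloor\equiv d_e-i\pmod q$, so its indicator is

$$I_{e,i}(j)=\mathbf 1\big[(d_e-i)\bmod q<\nu\big].$$

Choose $\nu'\ge1$ with $\nu\nu'\equiv1\pmod q$. Reading the second index modulo $q$,

$$\sum_{l=0}^{\nu'-1}I_{e,\,i+l\nu}(j)=\frac{\nu\nu'-1}{q}+\mathbf 1[d_e=i],$$

because the left side counts the integers in $[0,\nu\nu')$ that are congruent to $d_e-i$ modulo $q$. Multiplying by $j$ shows that $j\,\mathbf 1[d_e=i]\in\mathcal G$. Since $j<q^J$,

$$j^2=\sum_{e,i}iq^e\,j\,\mathbf 1[d_e=i]\in\mathcal G .$$

Thus $\mathcal G$ contains every polynomial of degree at most two in $(j,k)$.

*Step 6 (breaking the ties).* For the first instance, let $\Lambda=R(M+1)$ and choose $G=(\Lambda-\lambda_{jk})^2$. At the budget $\Gamma=pT+\delta\xi$, with $\xi>0$ fixed, (F1) gives

$$Y(x(j,k))=\text{const}+\delta\big[(\Lambda-\lambda_{jk})^2+\xi\lambda_{jk}\big]+O(\delta^2).$$

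For $\xi=2(\Lambda-\lambda_{j_0k_0})>0$, the bracket is uniquely minimised at $(j_0,k_0)$.

For the second instance, choose $G=n_{jk}^2$ and keep $\Gamma=pT$. Raising the trip cost by $\delta\xi$ adds $\delta\xi\sum_tx_t$ to the objective. By (F2), the cost of $x(j,k)$ becomes

$$\text{const}+\delta\big[n_{jk}^2-\xi n_{jk}\big].$$

For $\xi=2n_{j_0k_0}>0$, this is uniquely minimised at $(j_0,k_0)$.

All other plans in $B$ are worse by a positive amount at $\delta=0$. There are finitely many plans and finitely many chosen values of $\xi$. In each instance, one sufficiently small $\delta$ therefore makes every $x(j,k)\in B$ the unique minimiser over $B$ at its own parameter value. These values can be placed in $(pT,pT+\eta)$ and $(c,c+\eta)$, respectively.

*Step 7 (transfer to M1).* Choose integers $o_t$ such that the unperturbed data satisfy $|\varphi_t+m_to_t-A|\le1$. With the perturbed data, set $A_t=\varphi_t+m_to_t$ and $p_t=p$. For small $\delta$ and large $N$, Lemma A2 gives an $\eta$-close instance, in which the decision $x_t$ stands for $o_t+x_t$ trips. By Step 1,

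$$\alpha/2\le\alpha_t\le\alpha+N/8,\qquad |\beta_t-\beta|\le N/8 .$$

In particular, the plateau condition holds and $N_t=O(N)$.

By Lemma A1(d), every optimal plan has perturbed values $y_t\in[2,2\beta-1]$ when $N$ is large. Its decisions are bounded independently of $\delta$, so it lies in $B$ when $\delta$ is small. By (2), $Z\ge\text{const}+Y$ on feasible plans, with equality if $\alpha_t\le y_t\le\beta_t$ for all $t$. A change in the trip cost adds the same term to both sides.

Now suppose that $Rj\in[\alpha+N/4,\ \beta-N/4]$. All values $y_t$ of $x(j,k)$ are within 3 of $Rj$, also after a small perturbation. For large $N$, this plan therefore lies in $B$, is feasible, and attains equality. By Step 6, it is the unique optimum of M1 at its own parameter value.

For large $N$, there are at least $N/(3R)$ such values of $j$, and hence at least $TN/(6qR)$ such plans. Costs are affine on the parameter interval concerned, so each plan contributes a different linear piece to the optimal value. There are thus at least $TN/(6qR)-1\ge TN/C$ thresholds, for $C$ large enough. □

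**Proof of Corollary 1.** Use the first instance above for a fixed base month with $p=1/2$. One choice, before rescaling money, is $c=h=\pi=\rho=1$, $a=2$, $b=5$ and $r=0$. Let $(m_t,\varphi_t)$ denote the perturbed data, with $\delta$ small enough that $y>0$ on $B$. For a large number $P$, define

$$b_t=\Big\lceil\frac{\varphi_t+P}{m_t}\Big\rceil,\qquad \hat c_t=\frac{\varphi_t+P}{b_t},\qquad \bar c_t=-pm_t,\qquad x'_t=b_t-x_t .$$

As $x$ ranges over $B$, the vector $x'$ ranges over a box of non-negative integers with sides $O(N)$. Moreover, $\hat c_tx'_t=P+\varphi_t-\hat c_tx_t$, and $\hat c_t\to m_t$ as $P\to\infty$. The linear robust objective therefore equals

$$\sum_t\bar c_tb_t+\Gamma P+Y(x)+o(1),$$

uniformly on $B$. For large $P$, the unique minimisers at the finitely many budgets of Step 6 are preserved, and the count follows as in Step 7. □
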